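# Cutting Planes versus Extended Formulations for Fixed-Charge Transportation with Blending

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-charge models are strengthened either by adding cutting planes or by reformulating them with additional variables. We show that, under linear blending constraints, cuts can achieve what no small linear reformulation can. We measure a relaxation by the factor by which its fixed charges must be inflated to make its bound attainable for every objective.

For a single consumer with $m$ suppliers, $k$ attributes, arbitrary arc capacities and no minimum supplies, we give a class of cuts with factor $k+2$. A polynomial-time routine either finds a violated cut or certifies that the given point is within this factor of the convex hull. Our main result is that, for every large enough fixed $k$ and all large $m$, there are uncapacitated single-consumer instances on which every linear extended formulation with factor $m^{1/50}$ has size $m^{\Omega(k)}$. Their convex hull has a formulation of size $O(m^{k+1})$, so the exponent is optimal up to a constant factor.

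For one attribute and many consumers, we construct instances with $N$ arcs on which the cuts have factor $N+1$, while every linear formulation has size or factor $2^{N^{\Omega(1)}}$. Both lower bounds are unconditional and concern formulations that do not depend on the objective.

## 1 Introduction and Problem Statement

A plant that blends raw materials must meet several quality specifications, and it usually pays a fixed cost for each supply line it uses. Papageorgiou, Toriello, Nemhauser and Savelsbergh [19] modeled this as the *fixed-charge transportation problem with product blending* (FCTPwB). They found two classes of facets for one uncapacitated consumer and one attribute. They asked for cuts that handle capacities and nonzero right-hand sides, and they pointed to models with several attributes. We study how well these more general models can be convexified, and by what means.

Let $S$ be a set of $m$ suppliers, $C$ a set of consumers, and $\mathcal A\subseteq S\times C$ a set of $N$ arcs. Arc $(i,j)$ has unit revenue $c_{ij}$, fixed cost $f_{ij}\ge0$ and capacity $u_{ij}>0$. For each attribute $h=1,\dots,k$, let $p^h_{ij}$ be the purity of supplier $i$ minus the minimum purity accepted by consumer $j$. The model is

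$$
\begin{aligned}
\max\quad & \mathbf c^T\mathbf x-\mathbf f^T\mathbf y &&&&\text{(1a)}\\
\text{s.t.}\quad & \textstyle\sum_i p^h_{ij}x_{ij}\ge 0, && \forall j\in C,\ h=1,\dots,k &&\text{(1b)}\\
& \textstyle l_i\le\sum_j x_{ij}\le u_i,\quad l_j\le\sum_i x_{ij}\le u_j, && \forall i\in S,\ j\in C &&\text{(1c)}\\
& 0\le x_{ij}\le u_{ij}y_{ij},\quad y_{ij}\in\{0,1\}, && \forall (i,j)\in\mathcal A. &&\text{(1d)}
\end{aligned}
$$

We assume that the data are rational and that the feasible set $X$ is nonempty. For $\alpha\ge1$, a convex set $Q\supseteq X$ is an *$\alpha$-relaxation*, or has *factor* $\alpha$, if

$$
\sup_{(\mathbf x,\mathbf y)\in Q}\left(\mathbf c^T\mathbf x-\alpha\,\mathbf f^T\mathbf y\right)\ \le\ \max_{(\mathbf x,\mathbf y)\in X}\left(\mathbf c^T\mathbf x-\mathbf f^T\mathbf y\right)\qquad\forall\,\mathbf c,\ \forall\,\mathbf f\ge\mathbf 0. \tag{2}
$$

The convex hull has factor 1. For $\mathbf c=\mathbf 0$, condition (2) says that the integrality gap is at most $\alpha$. Unlike a ratio of objective values, it remains meaningful when revenue and cost nearly cancel.

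A *formulation of size $r$* expresses $Q$ as the projection of a polyhedron defined by $r$ inequalities and any number of equations. It may depend on the constraints of (1) in any way. Like a description of the convex hull, it must serve all objectives.

For the minimum knapsack problem, the knapsack cover inequalities of Carr et al. [5] give a gap of 2. Bazzi et al. [1] showed that a formulation of quasi-polynomial size nearly matches them, and they also treated flow cover inequalities. Eisenbrand et al. [8] give formulations that approximate the Gomory closure of packing problems. Grobben et al. [13] give approximation results for covering and packing programs with a fixed number of rows. Blending rows have coefficients of both signs and fall outside these settings.

Lower bounds on formulation size go back to Yannakakis [21] and were extended to approximations in [3]. The best-known separation of cuts from formulations is the matching polytope [20], but there the degree constraints alone have a constant gap. The lower bounds closest to ours are those of Göös, Jain and Watson [11], who use parity constraints on an expander, and of Kothari, Meka and Raghavendra [17], who build on [12]. Slack matrices of weakened covering inequalities, which we also use, were studied by Hrubeš [16].

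The theorems of [12, 17] transfer a lower bound against local reasoning to all linear programs. They rely on inner products modulo 2, which cannot be realized by halfspaces in bounded dimension, whereas $k$ attributes supply only $k$ dimensions. The transfer theorems of [7, 18] allow other functions, but they concern communication complexity and assume small discrepancy under a product distribution.

Our contributions are as follows.

- In Section 2, we give cuts for (1) whose factor is at most one plus the rank of the constraints. They allow any capacities, attributes and right-hand sides.
- In Section 3, we prove the main result. For one uncapacitated consumer and large fixed $k$, factor $m^{1/50}$ can require size $m^{\Omega(k)}$. Hence no formulations of size $F(k)m^{O(1)}$ have a factor that depends only on $k$, whatever the function $F$. The proof rests on a new transfer lemma that applies to real inner products in dimension four.
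- In Section 4, we return to the single-attribute model of [19] with many consumers. There, size or factor must be exponential in a power of $N$ on some instances with bounded arc capacities.

Section 5 lists open questions.

## 2 Cuts for the Capacitated Model

In this section we index arcs by $e$. Let $P$ be the polytope defined by (1b), (1c) and $\mathbf 0\le\mathbf x\le\mathbf u$. Let $\kappa\ge1$ be an upper bound on the rank of the rows in (1b) and (1c), after dropping rows implied by these bounds. Every extreme point of $P$ then has at most $\kappa$ coordinates with $0<x_e<u_e$.

We may always take $\kappa=N$. With one consumer and no minimum supplies, the supply limits can be absorbed into the arc capacities, and we may take $\kappa=k+1$. Nothing below requires the right-hand side of (1b) to be zero.

### 2.1 Bottleneck Inequalities

For $\boldsymbol\pi\in\mathbb R^N$ and $\boldsymbol\mu\in\mathbb R^N_+$, define

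$$
\beta(\boldsymbol\pi,\boldsymbol\mu)=\max_{\theta\in\{0,\mu_1,\dots,\mu_N\}}\ \max\left\{\boldsymbol\pi^T\mathbf x-\theta:\ \mathbf x\in P,\ x_e=0\text{ whenever }\mu_e>\theta\right\}.
$$

Infeasible inner problems are ignored. Computing $\beta$ takes at most $N+1$ linear programs.

**Theorem 1 (Bottleneck Inequalities)** *The inequalities*

$$
\boldsymbol\pi^T\mathbf x-\boldsymbol\mu^T\mathbf y\le\beta(\boldsymbol\pi,\boldsymbol\mu),\qquad\forall\,\boldsymbol\pi,\ \forall\,\boldsymbol\mu\ge\mathbf 0, \tag{3}
$$

*are valid for $X$. Suppose that $(\mathbf x^*,\mathbf y^*)$ satisfies (3) and the LP relaxation of (1), and put $\bar y_e=\min\{1,(\kappa+1)y^*_e\}$. Then $(\mathbf x^*,\bar{\mathbf y})\in\operatorname{conv}(X)$. In particular, the LP relaxation together with (3) is a $(\kappa+1)$-relaxation.*

The right-hand side of (3) charges only for the most expensive open arc. Guessing the most expensive item and rounding a basic solution is a classical device (see, e.g., [9]), and the theorem turns it into cuts.

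**Example.** Consider one consumer whose demand constraint is $\sum_i x_i\le1$. Combine the attributes with nonnegative multipliers into a single purity difference $p_i$, and let $S^+=\{i:p_i\ge0\}$ be the resulting set of good suppliers. No product can flow if all of them are closed. With $\boldsymbol\pi=\mathbf 1$ and $\boldsymbol\mu$ the indicator of $S^+$, inequality (3) therefore implies

$$
\sum_{i\in S}x_i\le\sum_{i\in S^+}y_i. \tag{4}
$$

For one attribute this is among the lifted blending facets of [19]. The lower bound of Section 3 uses only these inequalities.

**Proof of Theorem 1:** Given $(\mathbf x,\mathbf y)\in X$, let $\theta$ be the largest $\mu_e$ on an open arc, or 0 if no arc is open. Then $\boldsymbol\pi^T\mathbf x-\boldsymbol\mu^T\mathbf y\le\boldsymbol\pi^T\mathbf x-\theta\le\beta$. This proves validity.

Suppose $(\mathbf x^*,\bar{\mathbf y})\notin\operatorname{conv}(X)$. We claim that some $(\mathbf c,\mathbf f,t)$ satisfies

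$$
\begin{aligned}
&\mathbf c^T\mathbf x-\mathbf f^T\mathbf y\le t\qquad\forall(\mathbf x,\mathbf y)\in X, &&\text{(5a)}\\
&\mathbf c^T\mathbf x^*-\mathbf f^T\bar{\mathbf y}\ge t+1,\qquad \mathbf f\ge\mathbf 0,\qquad f_e=0\text{ whenever }\bar y_e=1. &&\text{(5b)}
\end{aligned}
$$

Start from any strictly separating inequality. Since $X$ is closed under opening arcs, resetting a negative $f_e$ to zero lowers the maximum over $X$ by exactly $|f_e|$. It lowers the value at $(\mathbf x^*,\bar{\mathbf y})$ by at most $|f_e|$. If $\bar y_e=1$, resetting a positive $f_e$ to zero raises that value by $f_e$ and raises the maximum by at most $f_e$. Both operations preserve separation, and scaling gives (5).

Now let $(\mathbf c,\mathbf f,t)$ be any solution of (5b). Put $\pi_e=c_e-f_e/u_e$ and $\boldsymbol\mu=\kappa\mathbf f$. Since $x^*_e\le u_ey^*_e$,

$$
\boldsymbol\pi^T\mathbf x^*-\boldsymbol\mu^T\mathbf y^*\ \ge\ \mathbf c^T\mathbf x^*-(\kappa+1)\mathbf f^T\mathbf y^*\ =\ \mathbf c^T\mathbf x^*-\mathbf f^T\bar{\mathbf y}\ \ge\ t+1. \tag{6}
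$$

The inner problems defining $\beta$ are over faces of $P$, so $\beta$ is attained by some $\theta$ and some extreme point $\hat{\mathbf x}$ of $P$. Let $\hat{\mathbf y}$ open exactly the arcs used by $\hat{\mathbf x}$. At most $\kappa$ of these arcs are below capacity, and each has $f_e\le\theta/\kappa$. Hence

$$
\mathbf c^T\hat{\mathbf x}-\mathbf f^T\hat{\mathbf y}=\boldsymbol\pi^T\hat{\mathbf x}-\sum_e f_e\left(\hat y_e-\frac{\hat x_e}{u_e}\right)\ \ge\ \boldsymbol\pi^T\hat{\mathbf x}-\theta=\beta(\boldsymbol\pi,\boldsymbol\mu). \tag{7}
$$

If (5a) also holds, then $\beta\le t$, and (6) contradicts (3). The last assertion follows because $\bar{\mathbf y}\le(\kappa+1)\mathbf y^*$. □

### 2.2 Separation

We do not separate (3) exactly. As with knapsack cover inequalities [5], it is enough to find a cut whenever the conclusion of Theorem 1 fails. The ellipsoid method is used here as in [6].

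**Proposition 1** *Given a rational point $(\mathbf x^*,\mathbf y^*)$ of the LP relaxation, one can in polynomial time either find a violated inequality (3) or conclude that $(\mathbf x^*,\bar{\mathbf y})\in\operatorname{conv}(X)$. The number of attributes is part of the input.*

**Proof** It suffices to impose (5a) at the extreme points of $\operatorname{conv}(X)$. So (5) is a polyhedron whose inequalities have polynomial encoding length. Test it for emptiness by the ellipsoid method [14], checking (5b) directly.

For a query point satisfying (5b), compute $\boldsymbol\pi$, $\boldsymbol\mu$ and $(\hat{\mathbf x},\hat{\mathbf y})$ as above. If $(\mathbf x^*,\mathbf y^*)$ violates the corresponding inequality (3), stop and return it. Otherwise, (6) and (7) show that the query point violates (5a) at $(\hat{\mathbf x},\hat{\mathbf y})$, and the method continues. If no cut is returned, then (5) is empty, and so $(\mathbf x^*,\bar{\mathbf y})\in\operatorname{conv}(X)$. □

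## 3 An Uncapacitated Single-Consumer Model with Several Attributes

We now let $X$ be the set of $(\mathbf x,\mathbf y)\in\mathbb R^m_+\times\{0,1\}^m$ with

$$
\sum_{i\in S}p^h_ix_i\ge0\quad(h=1,\dots,k),\qquad\sum_{i\in S}x_i\le1,\qquad\mathbf x\le\mathbf y. \tag{8}
$$

For $k=1$ this is the set studied in [19]. For fixed $k$, the polytope $P$ has $O(m^{k+1})$ extreme points $\mathbf v$. Listing them gives an exact formulation of that size:

$$
\mathbf x=\sum_{\mathbf v}\lambda_{\mathbf v}\mathbf v,\qquad\sum_{\mathbf v}\lambda_{\mathbf v}=1,\qquad\boldsymbol\lambda\ge\mathbf 0,\qquad\sum_{\mathbf v:\,v_i>0}\lambda_{\mathbf v}\le y_i\le1.
$$

Theorem 1 gives factor $k+2$ without this enumeration. Our main result is that a formulation cannot avoid a comparable size, even for a far worse factor.

**Theorem 2 (Many Attributes)** *There are absolute constants $\delta>0$ and $k_0$ with the following property. For every $k\ge k_0$ and every $m$ sufficiently large in terms of $k$, there is a set (8), with integer data $|p^h_i|\le m$, for which every formulation of an $m^{1/50}$-relaxation has size at least $m^{\delta k}$.*

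We first explain the idea. Inject one unit of flow into a graph that has no sink. Every integer flow then leaves a surplus at some vertex, and we will encode this fact as inequality (4). On an expander, the fact is hard to certify by looking at a few edges at a time (Section 3.1). A small formulation would nevertheless yield such a local certificate (Section 3.2).

We use the standard link between formulations and factorizations [21, 3].

**Lemma 1** *Let $Q$ have a formulation of size $r$. Take finitely many points of $Q$, indexed by $a$, and finitely many affine functions that are nonnegative on $Q$, indexed by $b$. Suppose the value $\Sigma(a,b)$ of function $b$ at point $a$ is always at most 1. Then $\Sigma(a,b)=\sum_{\ell=0}^rA_\ell(a)B_\ell(b)$, where all $A_\ell$ and $B_\ell$ take values in $[0,1]$.*

**Proof** By Farkas' lemma, each function agrees on the extended polyhedron with a nonnegative constant plus a nonnegative combination of the $r$ slacks. Evaluate this identity at a preimage of each point. Every product is at most 1 for all $a$ and $b$, so its two factors can be rescaled into $[0,1]$. □

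### 3.1 Flows on an Expander

For every large even $\nu$ there is a connected cubic graph $H=(V,E)$ on $\nu$ vertices with edge expansion at least an absolute constant [2]. If deleting a set of edges leaves only components with at most $\nu/2$ vertices, expansion forces that set to have $\Omega(\nu)$ edges. So there is an integer $d=\Theta(\nu)$ such that deleting any $d$ or fewer edges leaves a *large component*, one with more than $\nu/2$ vertices. We take $\nu$ large enough that $d\ge48$, and we write $n=|E|=3\nu/2$.

Orient $H$, let $(\sigma_{ve})$ be its signed incidence matrix, and fix $v_0\in V$. We write $[\,\cdot\,]$ for the indicator of a statement. The *surplus* of $w\in\mathbb Z^E$ at $v$ is

$$
z_v(w)=\sum_{e\ni v}\sigma_{ve}w_e+[v=v_0],\qquad\text{so that}\qquad\sum_{v\in V}z_v(w)=1.
$$

For $I\subseteq E$, let $w^I$ agree with $w$ on $I$ and be zero elsewhere.

The next lemma gives a functional that behaves locally like an average over flows with no surplus anywhere. It amounts to a lower bound on the coefficients of Sherali–Adams proofs. Bounds of that kind were obtained for other systems, by a different argument, in [10].

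**Lemma 2** *Let $W$ be a positive integer, $\mathcal W=\{-nW,\dots,nW\}$ and $\varepsilon=2n3^d/W$. There is a linear functional $\mathcal L$ on the functions $g:\mathcal W^E\to\mathbb R$ such that $\mathcal L1=1$ and:*

*(a) $|\mathcal Lg|\le3^n\|g\|_\infty$ for every $g$;*

*(b) $\mathcal Lg\ge-\varepsilon$ if $0\le g\le1$ and $g$ depends on at most $d$ edges;*

*(c) $\mathcal Lg\le\varepsilon$ if $0\le g\le1$, $g$ depends only on the three edges at a vertex $v$, and $g$ vanishes whenever $z_v=0$.*

**Proof** Fix a spanning tree. For $v\in V$, define a random flow $\xi^v$ as follows. Its values off the tree are independent and uniform in $\{1,\dots,W\}$. Its values on the tree are the unique ones that give surplus 1 at $v$ and 0 elsewhere. Summing across the cut of each tree edge shows that $\xi^v\in\mathcal W^E$.

Suppose $v$ and $v'$ are joined by a path that avoids $J\subseteq E$. Sending one more unit along this path moves the surplus of $\xi^v$ to $v'$. It changes nothing on $J$, and it shifts each coordinate off the tree by at most one. Therefore

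$$
\xi^v_J\text{ and }\xi^{v'}_J\text{ are within total variation distance }n/W. \tag{9}
$$

For $J\subseteq E$, put $\Delta_Jg(w)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}g(w^K)$. This function depends only on $w_J$ and is bounded by $2^{|J|}\|g\|_\infty$. For $|J|\le d$, choose a vertex $v(J)$ in the large component of $H-J$. Define

$$
\mathcal Lg=\sum_{|J|\le d}\mathbb E\,\Delta_Jg\big(\xi^{v(J)}\big).
$$

Clearly $\mathcal L1=1$, and (a) holds.

Let $0\le g\le1$ depend only on a set $I$ of at most $d$ edges. Then $\Delta_Jg=0$ unless $J\subseteq I$, and $g=\sum_{J\subseteq I}\Delta_Jg$. For $J\subseteq I$, both $v(I)$ and $v(J)$ lie in the large component of $H-J$. By (9),

$$
\big|\mathcal Lg-\mathbb E\,g(\xi^{v(I)})\big|\le\sum_{J\subseteq I}2^{|J|+1}\,\frac nW\le\varepsilon.
$$

This gives (b). For (c), let $I$ consist of the edges at $v$. Then $v(I)\ne v$, so $g(\xi^{v(I)})=0$. □

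### 3.2 From Factorizations to Local Functions

Let $\Omega$ be a probability space. Call an operator $T$ on $L^2(\Omega)$ *doubly stochastic* if $\langle A,TB\rangle=\mathbb E[A(a)B(b)]$ for some random pair $(a,b)$ whose two marginals are the measure on $\Omega$. Unmarked norms are $L^2$ norms and the associated operator norms.

In the next lemma the operators need only be close to one another. The pair $(a,b)$ may be far from independent, and the number of operators plays no role.

**Lemma 3 (Transfer Lemma)** *Fix $n\ge d\ge1$, and let $\gamma>0$ be sufficiently small in terms of $n$. Let $\mathcal W$ be a finite set containing 0, and let $T_s$, $s\in\mathcal W$, be doubly stochastic with $\|T_s-T_0\|\le\gamma$. Suppose that*

$$
F(w)=\sum_{\ell=1}^R\big\langle A_\ell,(T_{w_1}\otimes\cdots\otimes T_{w_n})B_\ell\big\rangle\le1\qquad\forall w\in\mathcal W^n,
$$

*where $A_\ell,B_\ell:\Omega^n\to[0,1]$ are measurable and $R\le\gamma^{-(d-1)/2}$. Then there are functions $g_I\ge0$, one for each $I\subseteq\{1,\dots,n\}$ with $|I|<d$, such that $g_I$ depends only on $w_I$ and $\|F-\sum_Ig_I\|_\infty\le\gamma^{1/3}$.*

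**Proof** We first treat a single summand $F_\ell$, with factors $A$ and $B$. Let $T_s^{(j)}$ denote $T_s$ acting on coordinate $j$ of $\Omega^n$.

A *cell* is a tuple $\mathcal C=(U_0,\dots,U_n)$ of measurable subsets of $\Omega^n$. Let $D_j$ denote multiplication by the indicator of $U_j$, and put

$$
F_{\mathcal C}(w)=\big\langle A,\ D_nT^{(n)}_{w_n}D_{n-1}\cdots D_1T^{(1)}_{w_1}D_0B\big\rangle.
$$

Then $0\le F_{\mathcal C}\le F_\ell$, with equality on the right for the *full* cell, in which every $U_j=\Omega^n$. If each $U_j$ is partitioned, then $F_{\mathcal C}$ is the sum of $F_{\mathcal C'}$ over the subcells $\mathcal C'$ obtained by choosing one part of each.

*Step 1: Splitting a cell at a point.* Let $\tau=\gamma^{d/2}$ and $\Lambda=(2+\log_2(1/\tau))^{2(n+1)}$. Fix $\mathcal C$ and $w$, and abbreviate $Z_j=T^{(j)}_{w_j}$. We split $\mathcal C$ into at most $\Lambda$ subcells. Each of them, with projections $D'_j$, will satisfy

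$$
\|D'_nA\|\,\|D'_0B\|\prod_{j=1}^n\|D'_jZ_jD'_{j-1}\|\ \le\ 2^{n+1}\big(F_{\mathcal C}(w)+3(n+1)\tau\big). \tag{10}
$$

Define functions on $\Omega^n$ by

$$
\psi_0=D_0B+\tau,\quad\psi_j=D_jZ_j\psi_{j-1}+\tau,\qquad\phi_n=D_nA+\tau,\quad\phi_{j-1}=D_{j-1}Z_j^*\phi_j+\tau.
$$

Without the terms $\tau$, these functions would take values in $[0,1]$, and every $\langle\phi_j,\psi_j\rangle$ would equal $F_{\mathcal C}(w)$. The terms $\tau$ raise each function by at most $(n+1)\tau\le1$. So all values lie in $[\tau,2]$, and

$$
\langle\phi_j,\psi_j\rangle\le F_{\mathcal C}(w)+3(n+1)\tau. \tag{11}
$$

Partition $U_j$ according to the intervals $[2^i\tau,2^{i+1}\tau)$ that contain the values of $\phi_j$ and $\psi_j$. This gives at most $\Lambda$ subcells. Fix one. There are positive numbers $\bar\phi_j,\bar\psi_j$ such that $\bar\phi_j\le\phi_j\le2\bar\phi_j$ and $\bar\psi_j\le\psi_j\le2\bar\psi_j$ on its $j$th set. The operator $Y_j=D'_jZ_jD'_{j-1}$ satisfies

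$$
Y_j1\le\frac{D'_jZ_j\psi_{j-1}}{\bar\psi_{j-1}}\le\frac{2\bar\psi_j}{\bar\psi_{j-1}},\qquad Y_j^*1\le\frac{D'_{j-1}Z_j^*\phi_j}{\bar\phi_j}\le\frac{2\bar\phi_{j-1}}{\bar\phi_j}.
$$

Schur's test, $\|Y_j\|^2\le\|Y_j1\|_\infty\|Y_j^*1\|_\infty$, now gives a telescoping product:

$$
\prod_{j=1}^n\|Y_j\|^2\le4^n\,\frac{\bar\psi_n\bar\phi_0}{\bar\psi_0\bar\phi_n}.
$$

Since $D'_0B\le\psi_0$ and $D'_nA\le\phi_n$, we also have

$$
\|D'_0B\|^2\le\frac{2\bar\psi_0}{\bar\phi_0}\langle\phi_0,\psi_0\rangle,\qquad\|D'_nA\|^2\le\frac{2\bar\phi_n}{\bar\psi_n}\langle\phi_n,\psi_n\rangle.
$$

Multiplying these three bounds and using (11) proves (10).

*Step 2: A tree of cells.* Define

$$
I(\mathcal C)=\big\{j:\ \|D_jT_0^{(j)}D_{j-1}\|<\sqrt\gamma\big\}.
$$

This set is empty for the full cell, and it can only grow on passing to a subcell.

Given $w$, start by processing the full cell. To process a cell $\mathcal C$, split it as in Step 1 at the point $w^{I(\mathcal C)}$. Then treat each subcell $\mathcal C'$ as follows.

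- If $I(\mathcal C')=I(\mathcal C)$, it is a *settled* leaf.
- If $|I(\mathcal C')|\ge d$, it is a *thin* leaf.
- Otherwise, process it.

The tree has depth at most $d$, so it has at most $\Lambda^d$ leaves. Their values $F_{\mathcal C'}(w)$ sum to $F_\ell(w)$.

Let $g_{\ell,I}(w)$ be the sum of $F_{\mathcal C'}(w^I)$ over the settled leaves with $I(\mathcal C')=I$. Every split leading to such a leaf is made at a point $w^J$ with $J\subseteq I$. Hence this collection of leaves depends only on $w_I$, and so does $g_{\ell,I}$. Put $g_I=\sum_\ell g_{\ell,I}$.

*Step 3: The error.* In a thin leaf, at least $d$ of the operators $D'_jT^{(j)}_{w_j}D'_{j-1}$ have norm at most $\sqrt\gamma+\gamma$. The others have norm at most 1. So $F_{\mathcal C'}(w)\le(2\sqrt\gamma)^d$.

Consider a settled leaf with set $I$, and let $Y_j$ be its operators at the point $w^I$. Passing from $w^I$ to $w$ leaves $Y_j$ unchanged for $j\in I$. For $j\notin I$, it changes $Y_j$ by an operator of norm at most $\gamma\le\sqrt\gamma\,\|Y_j\|$. The parent of the leaf was split at $w^I$, so (10) applies there. Expanding the product and using $(1+\sqrt\gamma)^n-1\le2n\sqrt\gamma$, we obtain

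$$
|F_{\mathcal C'}(w)-F_{\mathcal C'}(w^I)|\le2^{n+2}n\sqrt\gamma\,\big(F_\ell(w^I)+3(n+1)\tau\big).
$$

Finally, $\sum_\ell\max_IF_\ell(w^I)\le\sum_IF(w^I)\le2^n$, and $R\tau\le1$. Summing over all leaves and all $\ell$ gives

$$
\Big|F(w)-\sum_Ig_I(w)\Big|\le\Lambda^d\sqrt\gamma\,\Big(2^d+2^{n+2}n\big(2^n+3(n+1)\big)\Big).
$$

For fixed $n$, the factor $\Lambda^d$ is polynomial in $\log(1/\gamma)$. So the right-hand side is at most $\gamma^{1/3}$ when $\gamma$ is small. □

### 3.3 The Hard Instances

We apply Lemma 3 with $\Omega$ the unit sphere in $\mathbb R^4$ under the uniform measure. For $|t|\le1/2$, let $G_t$ be the operator of the rotation-invariant random pair with $a^Tb=t$.

Write $t=\cos\vartheta$. By the Funk–Hecke formula, $G_t$ multiplies the spherical harmonics of degree $j$ by

$$
\frac{\sin((j+1)\vartheta)}{(j+1)\sin\vartheta}.
$$

The derivative of this quantity with respect to $t$ has absolute value at most $1/\sin^2\vartheta+|\cos\vartheta|/\sin^3\vartheta<3$, for every $j$. Hence

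$$
\|G_t-G_0\|\le3|t|. \tag{12}
$$

**Proof of Theorem 2:** Let $\nu$ be the largest even integer with $12\nu+1\le k$, and take $H$, $n$ and $d$ from Section 3.1. For a positive integer $W$, put $M=4\nu W^4$. Choose the largest $W$ with $\nu(2M+1)^{12}\le m$. For fixed $k$, we have $W=\Theta(m^{1/48})$.

*The instance.* There is a supplier $(v,q)$ for each $v\in V$ and each triple $q=(q_e)_{e\ni v}$ of vectors $q_e\in\{-M,\dots,M\}^4$. The blending constraints are

$$
\sum_{(v,q):\,v\in e}\sigma_{ve}\,q_e\,x_{vq}=\mathbf 0\quad\forall e\in E,\qquad\quad\sum_{(v,q)}\big(\nu[v=v_0]-1\big)x_{vq}\ge0. \tag{13}
$$

Writing each scalar equation as two inequalities gives $8n+1=12\nu+1$ attributes. Repeat attributes and suppliers to reach exactly $k$ and $m$.

*Feasible points.* For $a\in\Omega^E$, round each $Ma_e$ coordinatewise to a nearest integer vector $\bar a_e$, so that $\|\bar a_e-Ma_e\|\le1$. Open exactly the $\nu$ suppliers $(v,(\bar a_e)_{e\ni v})$, and let each send $1/\nu$. The two ends of every edge cancel in (13), and the last constraint holds with equality. This gives a point $(\mathbf x^a,\mathbf y^a)\in X$ that ships one unit.

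*Valid inequalities.* For $b\in\Omega^E$, the purity difference

$$
p_{vq}=\frac1{4\nu}\sum_{e\ni v}\sigma_{ve}\,q_e^Tb_e+[v=v_0]-\frac1\nu
$$

is a nonnegative combination of the attributes. Let $S^+(b)$ be its set of good suppliers.

Let $Q$ be an $\alpha$-relaxation with a formulation of size $r$. By (2) and (4), the inequality $\sum_ix_i\le\alpha\sum_{i\in S^+(b)}y_i$ holds on $Q$. Only finitely many distinct points and inequalities arise, each from a Borel set of values of $a$ or $b$. So Lemma 1 gives measurable functions with values in $[0,1]$ such that

$$
\Sigma(a,b):=\frac1\nu\Big(\sum_{i\in S^+(b)}y^a_i-\frac1\alpha\Big)=\sum_{\ell=0}^rA_\ell(a)B_\ell(b). \tag{14}
$$

*Counting surpluses.* Let $\mathcal W$ be as in Lemma 2 and let $w\in\mathcal W^E$. Suppose that $a_e^Tb_e=w_e/W^4$ for every $e$. Then the supplier opened at $v$ has a purity difference within $3/(4\nu)$ of $z_v(w)-1/\nu$. Since $z_v(w)$ is an integer, this supplier is good exactly when $z_v(w)>0$. Thus $\Sigma(a,b)$ equals

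$$
F(w):=\frac1\nu\sum_{v\in V}[z_v(w)>0]-\frac1{\alpha\nu}.
$$

Put $T_s=G_{s/W^4}$ for $s\in\mathcal W$. Averaging (14) over independent pairs $(a_e,b_e)$ with the prescribed inner products writes $F$ in the form required by Lemma 3, with $R=r+1$. By (12), we may take $\gamma=3n/W^3$.

*Conclusion.* Suppose that $r+1\le\gamma^{-(d-1)/2}$. Lemma 3 gives at most $2^n$ functions $g_I$, each with values in $[0,2]$, whose sum is within $\gamma^{1/3}$ of $F$. We bound $\mathcal LF$ from below by Lemma 2(a) and (b), and from above by Lemma 2(c):

$$
-2^{n+1}\varepsilon-3^n\gamma^{1/3}\ \le\ \mathcal LF\ \le\ \varepsilon-\frac1{\alpha\nu}.
$$

For fixed $k$, both $\varepsilon$ and $\gamma^{1/3}$ are $O(1/W)$. Hence $\alpha=\Omega(m^{1/48})$, which is false for $\alpha=m^{1/50}$ and large $m$. For this $\alpha$ we therefore have

$$
r+1>\gamma^{-(d-1)/2}=\Theta\big(m^{(d-1)/32}\big).
$$

Since $d$ is at least an absolute constant times $k$, the theorem follows. □

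All the points used in this proof ship exactly one unit. So if the demand is fixed at one, the same bound holds for the ordinary integrality gap, with no unit costs and with fixed costs in $\{0,1\}$.

## 4 One Attribute and Many Consumers

We now return to (1) with $k=1$, the model introduced in [19]. It helps to recall what happens without blending.

Suppose (1b) is absent, all supplies, demands and capacities are integers, and every arc capacity is at most $U$. Then the LP relaxation is already a $U$-relaxation. Indeed, its points satisfy $\mathbf c^T\mathbf x-U\mathbf f^T\mathbf y\le(\mathbf c-\mathbf f)^T\mathbf x$. The right-hand side is maximized by an integer flow, and such a flow pays at most $\mathbf f^T\mathbf x$ in fixed charges. A single attribute changes this completely.

**Theorem 3 (Many Consumers)** *There are a constant $\delta>0$ and instances of (1) with one attribute and arbitrarily many arcs $N$ that have the following properties. The purities belong to a fixed finite set, every arc has capacity 17, and all supply and demand bounds are integers between 0 and $N$. Every formulation of size $r$ of an $\alpha$-relaxation satisfies*

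$$
\alpha(r+1)\ge2^{N^\delta}.
$$

*This holds even if (2) is required only for $\mathbf c=\mathbf 0$ and $\mathbf f\in\{0,1\}^N$.*

On the same instances, the cuts (3) give factor $N+1$.

**Sketch of Proof.** We take $W$ exponentially large in Lemma 2 and write the flows in binary, so that conservation becomes a system of equations on a few bits each. A chain of consumers, each of which dilutes a stream, makes copies of a flow value. This allows one attribute to express the linear system we need. The dimension is now unrestricted, so the method of [17] can take the place of Lemma 3. The appendix gives a complete proof. □

## 5 Future Research

Theorem 2 is asymptotic, and its constant $\delta$ is small. The exact exponent needed for a bounded factor is open, and it would be most useful to know it for two or three attributes. Our lower bounds apply to linear formulations. We do not know whether a semidefinite formulation of size $F(k)m^{O(1)}$ can have a factor that depends only on $k$.

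On the practical side, Proposition 1 uses the ellipsoid method, and we have not tested the cuts (3). Each of them needs only a sequence of linear programs in which arcs are closed one at a time. A heuristic choice of $(\boldsymbol\pi,\boldsymbol\mu)$ could therefore be compared with the attribute-by-attribute cuts of [19].

## Appendix

This appendix proves Theorem 3. We begin with a version of the decomposition theorem of [17], which builds on [12]. We include a proof for completeness.

Let $\Omega$ be a finite set of size $q$, and put $\lambda=q^{1/8}/2$. A *rectangle* is a set $A\times B\subseteq\Omega^t\times\Omega^t$, and $\Pr$ denotes the uniform measure. A nonempty set $A\subseteq\Omega^t$ is *spread off $I$* if two conditions hold:

- Its elements agree on the coordinates in $I$.
- For every $J$ disjoint from $I$, at most a fraction $q^{-3|J|/4}$ of its elements take any one value on $J$.

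**Lemma 4** *Every rectangle $A\times B$ can be partitioned into rectangles $R$, each with both sides spread off a set $I_R$, such that*

$$
\sum_R\Pr(R)\,\lambda^{|I_R|}\le\sqrt{\Pr(A\times B)}.
$$

**Proof** We use induction on $t$ and then on $|A|+|B|$. Write $\pi=\Pr(A\times B)$. The claim is clear if $\pi=0$ or if both sides are spread off $\emptyset$.

Otherwise, by symmetry, there is a set $A'\subseteq A$ that is constant on some $J\ne\emptyset$ and has relative size $\theta>q^{-3|J|/4}$. By induction, $(A\setminus A')\times B$ contributes at most $\sqrt{(1-\theta)\pi}\le(1-\theta/2)\sqrt\pi$.

Split $A'\times B$ according to the value $\omega$ of the second side on $J$. The parts have measures $\pi_\omega$ that sum to $\theta\pi$. Deleting the coordinates in $J$ multiplies the measure of a part by $q^{2|J|}$. By induction, part $\omega$ contributes at most $\lambda^{|J|}q^{-|J|}\sqrt{\pi_\omega}$. By the Cauchy–Schwarz inequality, these contributions total at most

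$$
\lambda^{|J|}q^{-|J|/2}\sqrt{\theta\pi}=2^{-|J|}q^{-3|J|/8}\sqrt{\theta\pi}\le\tfrac12\theta\sqrt\pi.\qquad\square
$$

**Proof of Theorem 3.** Take $H$, $\nu$, $n$ and $d$ from Section 3.1. Put $D=2\lfloor d/6\rfloor\ge16$ and $W=2n3^d4^D$, so that $\varepsilon=4^{-D}$ in Lemma 2. Let $L$ be the least integer with $2^L>nW$. Then $L=O(\nu)$.

*Step 1: Conservation in binary.* Introduce digits $w_{el}$ for $e\in E$ and $0\le l<L$, and carries $c_{vl}$ for $v\in V$ and $0<l<L$. Write each as $-4+\zeta'+2\zeta''+4\zeta'''$ with three bits of its own. Collect all $t=O(\nu^2)$ bits in a vector $\zeta$. With the constants $c_{v0}=[v=v_0]$ and $c_{vL}=0$, define

$$
\rho_{vl}(\zeta)=\sum_{e\ni v}\sigma_{ve}w_{el}+c_{vl}-2c_{v,l+1},\qquad v\in V,\ 0\le l<L.
$$

We write $j$ for a pair $(v,l)$. Each $\rho_j$ is an affine function of a set $K_j$ of at most 15 bits, and each bit lies in exactly two of these sets. Moreover,

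$$
\sum_{v,l}2^l\rho_{vl}(\zeta)=1\qquad\forall\zeta\in\mathbb R^t. \tag{15}
$$

Encode $w\in\mathcal W^E$ as a bit vector $\zeta(w)$ as follows. The digits of $e$ are the binary digits of $|w_e|$, multiplied by the sign of $w_e$. If $z_v(w)\ne0$, set the carries at $v$ to zero.

If $z_v(w)=0$, define the carries at $v$ successively by $\rho_{vl}=0$. They are integers, because $2^lc_{vl}\equiv z_v(w)\pmod{2^l}$. They have absolute value at most 3 by induction, and the recursion ends with $c_{vL}=0$, as required.

Every bit of $\zeta(w)$ depends on at most three edges. Also, $\rho_{vl}(\zeta(w))$ depends only on the edges at $v$ and vanishes when $z_v(w)=0$. For a function $h$ of the bits, define $\mathcal L'h=\mathcal L(h\circ\zeta)$. Lemma 2 gives

$$
\mathcal L'h\ge-\varepsilon\ \text{ if }0\le h\le1\text{ depends on at most }D\text{ bits},\qquad\mathcal L'[\rho_j\ne0]\le\varepsilon\quad\forall j. \tag{16}
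$$

*Step 2: A linear system.* Let $q=2^{s+1}$ be the least power of two with $\lambda\ge4(t+1)^2$. Let $\Omega=\{0,1\}^{s+1}$, and for $a,b\in\Omega$ put

$$
g(a,b)=a_0+b_0+\sum_{i=1}^sa_ib_i\bmod2.
$$

This function is balanced. Its sign matrix is the tensor product of a $2\times2$ sign matrix of rank one and a Hadamard matrix, so it has spectral norm $\sqrt{2q}$. We apply $g$ coordinatewise to tuples.

Introduce a variable $\xi_{j\omega}\in[0,1]$ for each $j$ and each $\omega\in\Omega^{K_j}$. Impose

$$
\sum_\omega\xi_{j\omega}=1\quad\forall j,\qquad\sum_{\omega:\,\omega_u=o}\xi_{j\omega}=\sum_{\omega:\,\omega_u=o}\xi_{j'\omega}\quad\forall\{j,j'\},\ u\in K_j\cap K_{j'},\ o\in\Omega. \tag{17}
$$

The number of variables is polynomial in $\nu$, and each occurs in at most 16 equations. Every $a\in\Omega^t$ gives a 0–1 solution $\xi^a$, in which $\xi^a_{j\omega}=1$ exactly when $\omega=a_{K_j}$.

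For $b\in\Omega^t$, let $\Gamma(b)$ be the set of pairs $(j,\omega)$ with $\rho_j(g(\omega,b_{K_j}))\ne0$. We claim that every solution of (17) is positive somewhere on $\Gamma(b)$.

Indeed, the mean $\bar\zeta_u=\sum_\omega\xi_{j\omega}g(\omega_u,b_u)$ is the same for both $j$ with $u\in K_j$. If $\xi$ vanished on $\Gamma(b)$, then $\rho_j(\bar\zeta)=0$ for every $j$, because $\rho_j$ is affine. This contradicts (15).

*Step 3: The transportation network.* Call $\xi_{j\omega}$ and $1-\xi_{j\omega}$ *literals*. Each equation in (17) is equivalent to two *rows*, each of which bounds a sum of literals from above by a nonnegative integer. Every literal lies in at least one and at most 16 rows.

For each row, create a supplier of purity 1 whose supply ranges from 0 to the bound of that row. For each variable, create a supplier of purity $-1$ with supply exactly 1 and two arcs. The flows on these arcs represent its two literals.

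Each literal arc enters a chain that has one stage for every row containing the literal. Stage $l=1,2,\dots$ has a consumer with demand exactly 17, minimum purity 0, and three incoming arcs:

- the entering arc, with flow $x_l$, from a supplier of purity $-1/l$;
- an arc with flow $s_l$ from the supplier of the $l$th row containing the literal;
- an arc from a new supplier of purity 0 with supply exactly 17.

The new supplier has one other arc, which must therefore carry $x_l+s_l$. This arc leads to a second consumer, whose minimum purity is $-1$ and imposes no restriction.

In the last stage, the second consumer accepts any amount from 0 to 17. In earlier stages, it has demand exactly 17 and one more arc, from a new supplier of purity $-1/(l+1)$ with supply exactly 17. The only other arc of that supplier is the entering arc of stage $l+1$. All arcs have capacity 17.

These constraints give $s_l\ge x_l/l$ and $x_{l+1}=x_l+s_l$. By induction, $x_l\ge lx_1$ and $s_l\ge x_1$. The supply limits of the row suppliers then imply all the rows, and hence (17). Conversely, any solution of (17) extends to a feasible flow with $s_l=x_1$ and $x_l=lx_1$. The data are as stated in the theorem, and $N$ is polynomial in $\nu$.

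Let $y_{j\omega}$ be the binary variable of the arc carrying $\xi_{j\omega}$. By Step 2, $\sum_{\Gamma(b)}y_{j\omega}\ge1$ on $X$. By (2), this sum is at least $1/\alpha$ on any $\alpha$-relaxation.

Extend $\xi^a$ to a point of $X$ with $y_{j\omega}=\xi^a_{j\omega}$ and all other arcs open. For a formulation of size $r$, Lemma 1 gives

$$
F(g(a,b))=\sum_{\ell=0}^rA_\ell(a)B_\ell(b),\qquad\text{where }F(\zeta)=\frac1{\nu L}\Big(\sum_j[\rho_j(\zeta)\ne0]-\frac1\alpha\Big). \tag{18}
$$

*Step 4: Testing a rectangle.* This step follows [17]. Let $\chi_J(\zeta)=(-1)^{\sum_{u\in J}\zeta_u}$. Applying (16) to $(1\pm\chi_J)/2$ shows that $|\mathcal L'\chi_J|\le2$ for $|J|\le D$. Put

$$
\Psi=\sum_{|J|\le D}(\mathcal L'\chi_J)\,\chi_J.
$$

The absolute values of its coefficients sum to at most $2(t+1)^D$. We claim that, for independent uniform $a,b\in\Omega^t$ and all $A,B:\Omega^t\to[0,1]$,

$$
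\mathbb E\big[A(a)B(b)\,\Psi(g(a,b))\big]\ge-6\cdot2^{-D}. \tag{19}
$$

By bilinearity, we may assume that $A$ and $B$ are indicators. Partition their rectangle by Lemma 4, and note that $(t+1)^D\lambda^{-D/2}\le2^{-D}$. The parts with $|I_R|>D/2$ have total measure at most $\lambda^{-D/2}$. Together they contribute at least $-2\cdot2^{-D}$.

Consider a part $R$ whose set $I=I_R$ has $|I|\le D/2$. On $R$, the vector $\zeta=g(a,b)$ has a constant restriction $\zeta^*$ to $I$. For $J$ disjoint from $I$, let $\theta_J$ be the mean of $\chi_J(\zeta)$ on $R$. The marginal probability vectors of the two sides on $J$ have Euclidean norm at most $q^{-3|J|/8}$. Therefore

$$
|\theta_J|\le\big(\sqrt{2q}\;q^{-3/4}\big)^{|J|}\le\lambda^{-|J|}.
$$

In the mean of $\Psi$ on $R$, the terms with $|J\setminus I|>D/2$ thus total at least $-2\cdot2^{-D}$. The remaining terms sum to

$$
2^{|I|}\,\mathcal L'\Big([\zeta_I=\zeta^*]\Big(1+\sum_J\theta_J\chi_J\Big)\Big), \tag{20}
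$$

where $J$ ranges over the nonempty sets of size at most $D/2$ that are disjoint from $I$. We have $\sum_J|\theta_J|\le(1+1/\lambda)^t-1\le1$, and

$$
1+\sum_J\theta_J\chi_J=\Big(1-\sum_J|\theta_J|\Big)+\sum_{J:\,\theta_J\neq0}2|\theta_J|\,\frac{1+\operatorname{sign}(\theta_J)\chi_J}2.
$$

So the argument of $\mathcal L'$ in (20) is a nonnegative combination of 0–1 functions of at most $D$ bits, with total weight at most 2. By (16), expression (20) is at least $-2^{D/2+1}\varepsilon\ge-2\cdot2^{-D}$. Adding the three contributions proves (19).

*Step 5: Conclusion.* The function $F$ has degree at most $15\le D$, and $g(a,b)$ is uniform on $\{0,1\}^t$. Hence the mean of $F\Psi$ at $g(a,b)$ equals $\mathcal L'F$. Combining (16), (18) and (19) gives

$$
-6(r+1)2^{-D}\ \le\ \mathcal L'F\ \le\ 4^{-D}-\frac1{\alpha\nu L}.
$$

It follows that $\alpha(r+1)\ge2^D/(7\nu L)$. Since $D=\Omega(\nu)$ and $N$ is polynomial in $\nu$, this is at least $2^{N^\delta}$ for an absolute constant $\delta>0$ and all large $\nu$. □
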